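\documentclass[pra,aps,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sample-optimal estimation of information matrices and natural gradients\\ for quantum Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information matrices of parameterized thermal states determine the natural gradient of a quantum Boltzmann machine and limit the precision of Hamiltonian parameter estimation. Both uses involve a matrix inverse, and so they call for an estimate with small relative error in every direction. Patel and Wilde found formulas and entrywise estimators for the Fisher--Bures and Kubo--Mori matrices. We extend their formulas to every monotone metric and determine, up to absolute constants, how many thermal-state copies are needed to estimate the whole matrix. For $J$ parameters, relative error $\eps$, regularization $\lambda$, and failure probability $\delta$, the answer is $\Theta(\kappa J\ln(J/\delta)/(\lambda\eps^2))$. The factor $\kappa$ is an explicit function of the metric and of the largest transition energy, and it equals one for the Fisher--Bures and Kubo--Mori metrics. For these two metrics, entrywise estimation gives $\widetilde O(J^3/(\lambda\eps)^2)$ copies, and our saving increases the Hamiltonian simulation cost only by logarithmic factors. The lower bound holds for black-box access to the Hamiltonian. We also prove that one natural gradient step for energy minimization takes $\Theta(\kappa J\ln(1/\delta)/(\lambda\eps^2))$ copies.
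\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A quantum Boltzmann machine~\cite{Amin} is a family of thermal states
\begin{equation}
\rho(\theta)\coloneqq\frac{e^{-G(\theta)}}{\Tr[e^{-G(\theta)}]},\qquad G(\theta)\coloneqq\sum_{j=1}^J\theta_jG_j,
\end{equation}
on a finite-dimensional Hilbert space. Patel and Wilde~\cite[Theorem~1]{PW} proved that its Fisher--Bures information matrix has elements
\begin{equation}
I^{\rm FB}_{ij}(\theta)=\tfrac12\langle\{\Phi_\theta(G_i),\Phi_\theta(G_j)\}\rangle-\langle G_i\rangle\langle G_j\rangle,\label{eq:PW}
\end{equation}
where $\langle X\rangle\coloneqq\Tr[X\rho(\theta)]$ and $\Phi_\theta$ is the belief propagation channel~\cite{Hastings}, an evolution under $G(\theta)$ for a random time. They proved a companion formula for the Kubo--Mori matrix. These formulas let a quantum computer estimate one matrix element to additive error $\eps$ from $O(\eps^{-2})$ copies of $\rho(\theta)$. The approach was extended to the Wigner--Yanase metric in~\cite{MPW}, and to the $\alpha$-$z$ information matrices with $\alpha\in(0,1)$ in~\cite{Wilde}.

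These estimators discard each copy after one measurement, although preparing the copy may be the most expensive step. Measurements that preserve a thermal state on average allow copies to be reused~\cite{CG,CJLY}. In particular, Chen and Gily\'en~\cite{CG}, building on~\cite{GCDK}, estimate $M$ bounded observables to additive error $\eps$ from $O(\ln(M)/\eps^2)$ copies, and they prove that this is optimal.

\subsection{Main result}

To invert an information matrix $I$, one needs control of its small eigenvalues. We call a real symmetric matrix $\hat I$ an \emph{$(\eps,\lambda)$-estimate} of $I$ if
\begin{equation}
-\eps(I+\lambda\id)\le\hat I-I\le\eps(I+\lambda\id).\label{eq:goal}
\end{equation}
Here $\lambda\in(0,1]$ is either a regularization parameter or a lower bound on the spectrum of $I$. Our main result is that, for \emph{every} monotone metric,
\begin{equation}
\Theta\!\left(\frac{\kappa J}{\lambda\eps^2}\ln\frac J\delta\right)\label{eq:main}
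\end{equation}
copies are sufficient (Theorem~\ref{thm:upper}) and, with black-box access to the Hamiltonian, necessary (Theorem~\ref{thm:lower}) to obtain such an estimate with probability $1-\delta$. The factor $\kappa$ is defined in~\eqref{eq:kappa}. We assume nothing about locality, temperature, or mixing times.

For the two metrics of~\cite{PW} we have $\kappa=1$, and the comparison with earlier work is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline\hline
Method & Copies of $\rho(\theta)$ & \quad Oracle calls and evolution time\\ \hline
Hadamard tests~\cite{PW,Wilde} & $\widetilde O(J^3/(\lambda^2\eps^2))$ & $\widetilde O(J^3/(\lambda^2\eps^2))$\\
Protocol of~\cite{CG} with the formulas of~\cite{PW}\quad & $O(J^2\ln(J/\delta)/(\lambda^2\eps^2))$ & $\widetilde O(J^4/(\lambda^2\eps^2))$\\
This paper & $\Theta(J\ln(J/\delta)/(\lambda\eps^2))$ & $\widetilde O(J^3/(\lambda^2\eps^2))$\\ \hline\hline
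\end{tabular}
\end{center}
The first two rows show what the entrywise guarantees of those works imply for~\eqref{eq:goal}. Independent unbiased entries need accuracy about $\eps\lambda/\sqrt J$, and arbitrarily correlated entries need accuracy $\eps\lambda/J$. The last row is optimal even when all the $G_j$ commute.

The reuse of copies is due to~\cite{CG}, and the Kraus operators that we use come from~\cite{GCDK}. Our contribution is to exploit positivity. We strengthen~\eqref{eq:PW} to a formula $I=F(\rho(\theta)^{\otimes2})$, where $F$ is linear and $F(\sigma)$ is positive semidefinite with trace $O(\kappa J)$ for \emph{all} states $\sigma$ (Theorem~\ref{thm:formula}). A long measurement record from one pair of copies reveals the average of $F$ over the states visited by that pair. This random matrix is positive, bounded, and unbiased, so it concentrates like the outer product of a classical score vector.

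\subsection{Applications}

The sample complexity of natural gradient was left open in~\cite{PW}. We determine it for a single regularized step of energy minimization (Theorem~\ref{thm:NG}). Our estimator also evaluates the multiparameter Cram\'er--Rao bound to relative error, for all weight matrices at once.

\subsection{Paper organization}

Section~\ref{sec:review} reviews monotone metrics, and Section~\ref{sec:formulas} states our formulas. Section~\ref{sec:alg} gives the estimator and the lower bounds. Sections~\ref{sec:NG} and~\ref{sec:CR} treat the two applications. The longer proofs are in the appendices. Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

\section{Review of monotone metrics}\label{sec:review}

Fix $\theta$, and write $G\equiv G(\theta)=\sum_kE_k|k\rangle\!\langle k|$ and $\rho\equiv\rho(\theta)=\sum_k\rho_k|k\rangle\!\langle k|$. By Petz's theorem~\cite{Petz}, the normalized monotone metrics correspond to the operator monotone functions $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(t)=tf(1/t)$. All of them satisfy $f(t)\le(1+t)/2$. The associated information matrix is
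\begin{equation}
I^f_{ij}\coloneqq\sum_{k,\ell}\frac{\langle k|\partial_i\rho|\ell\rangle\langle\ell|\partial_j\rho|k\rangle}{\rho_\ell f(\rho_k/\rho_\ell)}.\label{eq:def}
\end{equation}
Define the even functions
\begin{equation}
\psi(\omega)\coloneqq\frac{\tanh(\omega/2)}{\omega/2},\qquad r_f(\omega)\coloneqq\frac{2f(e^{-\omega})}{1+e^{-\omega}}\le1,\qquad
\varphi_f(\omega)\coloneqq\frac{\psi(\omega)^2}{r_f(\omega)}\asymp\frac1{(1+\omega^2)f(e^{-|\omega|})}.\label{eq:phi}
\end{equation}
Each equals one at $\omega=0$.

Let $\Lambda\ge\max\{2,4\|G\|\}$ be a known bound. We call $\Omega\in[0,\Lambda]$ a \emph{bandwidth} if $\langle k|G_j|\ell\rangle=0$ for all $j$ whenever $|E_k-E_\ell|>\Omega$. The choice $\Omega=\Lambda$ is always valid. Given a known bandwidth, set
\begin{equation}
\kappa\coloneqq\max_{|\omega|\le\Omega}\varphi_f(\omega),\qquad w\coloneqq\int_{-\Omega-1}^{\Omega+1}d\omega\,\varphi_f(\omega).\label{eq:kappa}
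\end{equation}
The height $\kappa$ will govern the number of copies, and the area $w$ the number of oracle calls. Some examples follow.
\begin{center}
\begin{tabular}{lccc}
\hline\hline
Metric & $f(t)$ & $\kappa$ & $w$\\ \hline
Fisher--Bures & $(1+t)/2$ & $1$ & $O(1)$\\
Wigner--Yanase & $(1+\sqrt t)^2/4$ & $1$ & $O(1)$\\
Kubo--Mori & $(t-1)/\ln t$ & $1$ & $O(\ln(2+\Omega))$\\
Sandwiched R\'enyi, order two & $\sqrt t$ & $\ \asymp e^{\Omega/2}/(1+\Omega^2)\ $ & $O(\kappa)$\\
Right logarithmic derivative\quad & $2t/(1+t)$ & $\asymp e^{\Omega}/(1+\Omega^2)$ & $O(\kappa)$\\ \hline\hline
\end{tabular}
\end{center}

\section{Monotone information matrices of thermal states}\label{sec:formulas}

As in the algorithms of~\cite{PW}, we take each $G_j$ to be Hermitian and unitary. For a function $u(\omega)=\int dt\,p(t)e^{-i\omega t}$ with integrable \emph{kernel} $p$, define
\begin{equation}
\Phi_u(X)\coloneqq\int_{\mathbb R}dt\,p(t)\,e^{-iGt}Xe^{iGt},\qquad\text{so that}\qquad\langle k|\Phi_u(X)|\ell\rangle=u(E_k-E_\ell)\langle k|X|\ell\rangle.
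\end{equation}
The state $\varrho\coloneqq\rho\otimes\rho$ is the thermal state of $\Gamma\coloneqq G\otimes\id+\id\otimes G$. For an operator on two copies, $\Phi_u$ is defined with $\Gamma$ in place of $G$.

Let $h(x)\propto e^{-1/(x(1-x))}$ on $(0,1)$ and $h=0$ elsewhere, normalized by $\int h^2=1$. The cutoff $\chi_\Omega(\omega)\coloneqq\int_{|\omega|-\Omega}^\infty h^2$ equals one for $|\omega|\le\Omega$ and zero for $|\omega|\ge\Omega+1$. We set
\begin{align}
u&\coloneqq\chi_\Omega\sqrt{\varphi_f},& D_j&\coloneqq(G_j\otimes\id-\id\otimes G_j)/\sqrt2,\qquad A_j\coloneqq\Phi_u(D_j),\\
\Theta(X)&\coloneqq\int_{\mathbb R}dE\ h(\Gamma-E)\,X\,h(\Gamma-E),& F_{ij}&\coloneqq\tfrac12\Theta(\{A_i,A_j\}).\label{eq:F}
\end{align}
For a two-copy state $\sigma$, let $F(\sigma)$ be the real symmetric matrix with elements $\Tr[\sigma F_{ij}]$.

\begin{theorem}\label{thm:formula}
For every monotone metric, the kernel of $u$ is real and has $L^1$ norm at most $C\sqrt w$, and
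\begin{equation}
I^f_{ij}=\tfrac12\langle\{\Phi_u(G_i),\Phi_u(G_j)\}\rangle-\langle G_i\rangle\langle G_j\rangle=[F(\varrho)]_{ij}.\label{eq:formula}
\end{equation}
Moreover, every two-copy state $\sigma$ satisfies
\begin{equation}
F(\sigma)\ge0,\qquad[F(\sigma)]_{jj}\le C\kappa,\qquad\Tr F(\sigma)\le R\coloneqq C\kappa J.\label{eq:positive}
\end{equation}
\end{theorem}

The channel in~\eqref{eq:PW} is $\Phi_\psi$. Hence the first equality in~\eqref{eq:formula} is~\cite[Theorem~1]{PW} when $f(t)=(1+t)/2$. For the Kubo--Mori metric $\varphi_f=\psi$, and moving both filters onto $G_j$ gives~\cite[Theorem~2]{PW}.

The identity~\eqref{eq:formula} is an eigenbasis calculation of the kind made in~\cite{PW,Wilde}. The bounds rest on the fact that operator monotonicity makes $\varphi_f$ smooth at unit scale, uniformly in $f$. The map $\Theta$ confines $A_j^2$ to unit energy windows, on which it is bounded in terms of $\kappa$ alone. Appendix~\ref{app:formula} gives the proof.

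\section{Quantum algorithm for estimating the information matrices}\label{sec:alg}

An \emph{oracle call} is one application of a controlled $G_j$ or of a controlled evolution $e^{-iGt}$, where $j$ and $t$ may be held in quantum registers. Algorithms know $f$, $\theta$, $\Omega$, and $\Lambda$, and receive copies of $\rho(\theta)$. The notation $\widetilde O$ hides powers of logarithms of $J$, $w$, $\Lambda$, $1/\lambda$, $1/\eps$, and $1/\delta$.

\subsection{The estimator}

We use the following two-outcome variant of the measurement in~\cite[Lemma~1]{CG}. It is built from the operator $(\sqrt\varrho\,(\id+O)\sqrt\varrho\,)^{1/2}\varrho^{-1/2}$ and its Taylor series, introduced in~\cite[Theorems~1 and~2]{GCDK}. Appendix~\ref{app:meas} gives a direct proof.

\begin{lemma}\label{lem:meas}
There is a known $\eta\in(0,1]$ with $\eta\ge c/(w\ln^2\Lambda)$ such that, for all $i,j$, there are Kraus operators $K_\pm$ with
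\begin{equation}
K_\pm^\dagger K_\pm=\tfrac12(\id\pm\eta F_{ij}),\qquad K_+\varrho K_+^\dagger+K_-\varrho K_-^\dagger=\varrho.\label{eq:meas}
\end{equation}
This instrument can be implemented to diamond-norm error $\zeta\le1/2$ with $O(\ln(1/\zeta))$ oracle calls and evolution time $O(\ln^4(1/\zeta))$.
\end{lemma}

Let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$. Given integers $n$ and $T$, the estimator is as follows.
\begin{enumerate}
\item For each $a=1,\dots,n$, take a fresh pair of copies and perform Step~2 on that same pair for $t=1,\dots,T$.
\item Draw $(i,j)$ uniformly from $\{1,\dots,J\}^2$, apply the instrument for $F_{ij}$, and obtain $b\in\{\pm1\}$. Record
\[Z_{a,t}\coloneqq\frac{J^2b}{2\eta}\,(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}).\]
\item Output $\hat I\coloneqq(nT)^{-1}\sum_{a,t}Z_{a,t}$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every monotone metric, all $\eps,\lambda\in(0,1]$, and all $\delta\in(0,1/2]$, the estimator returns an $(\eps,\lambda)$-estimate of $I^f$ with probability at least $1-\delta$, using
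\begin{equation}
O\!\left(\frac{\kappa J}{\lambda\eps^2}\ln\frac J\delta\right)\text{ copies}\qquad\text{and}\qquad\widetilde O\!\left(\frac{w^2J^3}{\lambda^2\eps^2}\right)\text{ oracle calls and evolution time.}
\end{equation}
\end{theorem}

\begin{proof}
We use the matrix Freedman inequality~\cite{Tropp} in the following form. If $X_1,\dots,X_L$ is a martingale difference sequence of symmetric $J\times J$ matrices with $\|X_t\|\le B$ and $\|\E[X_t^2\mid\text{past}]\|\le v$, then
\begin{equation}
\Pr\Big[\Big\|\frac1L\sum_tX_t\Big\|\ge x\Big]\le2J\exp\!\Big(-\frac{Lx^2}{2v+2Bx/3}\Big).\label{eq:freedman}
\end{equation}

Suppose first that the instruments are exact. Let $\sigma_{a,t}$ be the state of pair $a$ just before step $t$, conditioned on all earlier indices and outcomes. Define
\begin{equation}
Y_a\coloneqq\frac1T\sum_{t=1}^TF(\sigma_{a,t}),\qquad\bar Y\coloneqq\frac1n\sum_{a=1}^nY_a.
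\end{equation}
We bound $\bar Y-I^f$ and $\hat I-\bar Y$ separately.

By the second identity in~\eqref{eq:meas} and induction on $t$, we have $\E\sigma_{a,t}=\varrho$. The matrices $Y_a$ are independent and identically distributed, and Theorem~\ref{thm:formula} gives
\begin{equation}
\E Y_a=I^f,\qquad Y_a\ge0,\qquad\Tr Y_a\le R,
\end{equation}
whatever the value of $T$. Let $\Sigma\coloneqq I^f+\lambda\id$ and $Y_a'\coloneqq\Sigma^{-1/2}Y_a\Sigma^{-1/2}$. Then $0\le Y_a'\le(R/\lambda)\id$ and $\E Y_a'\le\id$, so that $\E[(Y_a')^2]\le(R/\lambda)\id$. Applying~\eqref{eq:freedman} to $Y_a'-\E Y_a'$ with $B=v=R/\lambda$ yields
\begin{equation}
\Pr\big[\|\Sigma^{-1/2}(\bar Y-I^f)\Sigma^{-1/2}\|\ge\eps/2\big]\le2J\exp\!\Big(-\frac{n\lambda\eps^2}{10R}\Big).\label{eq:sampling}
\end{equation}

The first identity in~\eqref{eq:meas} holds on every state. It gives $\E[Z_{a,t}\mid\text{past}]=F(\sigma_{a,t})$. Thus the $nT$ matrices $Z_{a,t}-F(\sigma_{a,t})$ are martingale differences of norm at most $2J^2/\eta$. Since $(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})^2\le2(e_ie_i^{\mathsf T}+e_je_j^{\mathsf T})$, their conditional second moments are at most $(J^3/\eta^2)\id$. For $x\le1$, Eq.~\eqref{eq:freedman} gives
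\begin{equation}
\Pr\big[\|\hat I-\bar Y\|\ge x\big]\le2J\exp\!\Big(-\frac{nT\eta^2x^2}{4J^3}\Big).\label{eq:noise}
\end{equation}

Take $x=\eps\lambda/2$ and
\begin{equation}
n=\Big\lceil\frac{10R}{\lambda\eps^2}\ln\frac{6J}\delta\Big\rceil,\qquad T=\Big\lceil\frac{16J^3}{n\eta^2\lambda^2\eps^2}\ln\frac{6J}\delta\Big\rceil.
\end{equation}
Each of~\eqref{eq:sampling} and~\eqref{eq:noise} is then at most $\delta/3$, and~\eqref{eq:goal} holds outside these two events. Implementing each instrument to error $\delta/(3nT)$ adds at most $\delta/3$ to the failure probability. The cost follows from Lemma~\ref{lem:meas} and the bound $\kappa\le Cw$ of Appendix~\ref{app:formula}.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Fix a monotone metric, $\Omega\ge0$, $J\ge10$, $\lambda\in(0,1]$, $\eps\in(0,1/120]$, $\delta\in(0,1/100]$, and $Q\ge1$. Let $m\coloneqq\ln(QJ\kappa/(\lambda\eps\delta))$. There is a class of instances on $O(m)$ qubits, with bandwidth $\Omega$ and a common $\theta$ satisfying $\|\theta\|_1=O(\Omega+m)$, for which the following holds. Any algorithm that makes at most $Q$ oracle calls, and returns an $(\eps,\lambda)$-estimate of $I^f$ with probability at least $1-\delta$ on every instance, uses at least
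\begin{equation}
c\,\frac{\kappa J}{\lambda\eps^2}\ln\frac J\delta
\end{equation}
copies. Collective measurements and arbitrarily long evolutions are allowed.
\end{theorem}

Some limit on $Q$ is unavoidable, since the oracles determine $\rho$. The instances grow only logarithmically with $Q$, so the theorem covers every polynomial budget. The proof, in Appendix~\ref{app:lower}, places about $J$ eigendirections of $I^f$ in separate sectors, each of probability about $\lambda/(\kappa J)$. As in~\cite[Theorem~2]{CG}, the low-energy states are hidden so that oracle calls cannot find them.

Together with~\eqref{eq:phi}, Theorems~\ref{thm:upper} and~\ref{thm:lower} give a sharp threshold. For fixed $J,\lambda,\eps,\delta$ in the range of Theorem~\ref{thm:lower}, and polynomially many oracle calls, the number of copies can be bounded independently of the energy scale if and only if
\begin{equation}
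\liminf_{t\to0}f(t)\ln^2t>0.
\end{equation}
Far beyond this threshold, as in the last two rows of the table in Section~\ref{sec:review}, the problem is hard even for explicit Hamiltonians.

\begin{proposition}
Suppose that $f(t)=\Theta(t^\alpha)$ as $t\to0$, with $\alpha>0$. If a polynomial-time quantum algorithm, given copies of $\rho(\theta)$, estimates $I^f_{11}$ within a factor of two for all three-local Pauli Hamiltonians with polynomially bounded coefficients, then $\mathrm{NP}\subseteq\mathrm{BQP}$.
\end{proposition}

\begin{proof}
Given a graph on vertices $1,\dots,n$, let $G$ equal $\Delta|1\rangle\!\langle1|_0\otimes(\id+\sum_{\text{edges }xy}(\id-Z_xZ_y)/2)$ up to an additive constant. Include the generator $G_1=X_0$ with $\theta_1=0$. For $z\in\{0,1\}^n$ put $\omega_z\coloneqq\Delta(1+\operatorname{cut}(z))$. By~\eqref{eq:formula},
\[I^f_{11}=\frac{\sum_z(1+e^{-\omega_z})\varphi_f(\omega_z)}{\sum_z(1+e^{-\omega_z})}.\]
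For $\Delta\ge1$, Eq.~\eqref{eq:phi} then gives $\ln I^f_{11}=\alpha\Delta(1+\max_z\operatorname{cut}(z))+O_f(n+\ln\Delta)$. When $\Delta$ is a sufficiently large multiple of $n$, the estimate determines the maximum cut. The copies can be simulated, because $\rho$ is within trace distance $e^{-\Delta}$ of $|0\rangle\!\langle0|\otimes\id/2^n$.
\end{proof}

\section{Natural gradient for quantum Boltzmann machine learning}\label{sec:NG}

Consider the loss $\Tr[H\rho(\theta)]$, where $H$ is a convex combination of Hermitian unitaries to which we also have oracle access. Let $g$ be its gradient. Regularized natural gradient descent moves along $-x_\star$, where
\begin{equation}
x_\star\coloneqq(I^f+\lambda\id)^{-1}g.
\end{equation}
We measure errors in the norm $\|x\|_\Sigma^2\coloneqq x^{\mathsf T}(I^f+\lambda\id)x$ that defines the step.

\begin{theorem}\label{thm:NG}
For every monotone metric, all $\eps,\lambda\in(0,1]$, and all $\delta\in(0,1/2]$, a vector $\hat x$ with $\|\hat x-x_\star\|_\Sigma\le\eps$ can be found with probability at least $1-\delta$ from
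\begin{equation}
O\!\left(\frac{\kappa J}{\lambda\eps^2}\ln\frac1\delta\right)
\end{equation}
copies. The number of oracle calls and the evolution time are polynomial in $J,w,\Lambda,1/\lambda,1/\eps$, and $\ln(1/\delta)$. In the setting of Theorem~\ref{thm:lower}, this number of copies is necessary up to an absolute constant.
\end{theorem}

The proof, in Appendix~\ref{app:NG}, adds a row and a column for $H$ to the map $F$. The step then solves a ridge regression problem in which each pair of copies supplies one sample.

\section{Estimation of Hamiltonian parameters from thermal states}\label{sec:CR}

For a weight matrix $W\ge0$, the Cram\'er--Rao bound is governed by $\Tr[W(I^{\rm FB})^{-1}]$. Suppose that $I^{\rm FB}\ge\lambda\id$ and $\eps<1/2$. Then~\eqref{eq:goal} gives $(1-2\eps)I^{\rm FB}\le\hat I\le(1+2\eps)I^{\rm FB}$, and therefore
\begin{equation}
(1-2\eps)\Tr[W\hat I^{-1}]\le\Tr[W(I^{\rm FB})^{-1}]\le(1+2\eps)\Tr[W\hat I^{-1}]\qquad\text{for all }W\ge0.
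\end{equation}
Ji and Wang~\cite{JW} proved that $\lambda$ can be chosen independently of the volume when the $G_j$ are distinct nonidentity Pauli strings of finite range on a lattice and the coefficients are bounded. For these models, $O(J\ln(J/\delta)/\eps^2)$ copies thus evaluate all such bounds at any fixed temperature.

\section{Conclusion and future directions}

We extended the Fisher--Bures and Kubo--Mori formulas of~\cite{PW} to all monotone metrics, and found the optimal number of copies for estimating the information matrix and for taking a natural gradient step.

Several questions remain. Our tight lower bounds use black-box Hamiltonians, and structured families may need fewer copies. We have not shown that the number of oracle calls is optimal. The estimator uses controlled evolutions and stores each pair through many measurements, so a trade-off between copies and circuit depth would be useful. The cost of a complete training run also requires a convergence analysis, which we have not given.

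\appendix

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

\emph{Smoothness.} There is a probability measure $\nu$ on $[0,1]$ with $f(t)=\int d\nu(s)\,(1-s+s/t)^{-1}$~\cite{KA}. Let $\omega$ be real and let $z$ be complex with $|z|\le1$. The numbers $1-s$ and $se^{\omega+z}$ lie in the sector between the arguments $0$ and $\operatorname{Im}z$. In a sector of opening at most one, the modulus of a sum is at least $\cos(1/2)$ times the sum of the moduli. Hence $|1-s+se^{\omega+z}|\asymp1-s+se^\omega$. The reciprocals lie in the reflected sector, so the same fact applied to the integral gives
\begin{equation}
|f(e^{-\omega-z})|\asymp f(e^{-\omega}).
\end{equation}
This includes the case $f(t)=(1+t)/2$. Thus $r_f$ is holomorphic and has no zeros on the strip $|\operatorname{Im}z|\le1$, and $|r_f(\omega+z)|\asymp r_f(\omega)$. Also $|\psi(\omega+z)|\le C/(1+|\omega|)\le C\psi(\omega)$. For each of $\phi=\sqrt{\varphi_f}=\psi/\sqrt{r_f}$ and $\phi=\sqrt{r_f}$, we conclude from Cauchy's estimate that
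\begin{equation}
|\phi(\omega+z)|\le C\phi(\omega),\qquad|\phi^{(k)}(\omega)|\le Ck!\,\phi(\omega).\label{eq:harnack}
\end{equation}
In particular, $\varphi_f\le C\kappa$ on $[-\Omega-1,\Omega+1]$, and $1\le\kappa\le Cw$.

The bump $h$ obeys the standard Gevrey bounds $|h^{(k)}|\le C^{k+1}k!^2$, and so does $\chi_\Omega$. The Leibniz rule gives
\begin{equation}
\|u\|_\infty+\|u'\|_\infty\le C\sqrt\kappa,\qquad\|u^{(k)}\|_2\le C^{k+1}k!^2\sqrt w.\label{eq:ubounds}
\end{equation}

Say that a kernel $p$ has \emph{size} $\alpha$ if $\int dt\,|t|^k|p(t)|\le\alpha\,C^kk!^2$ for all $k\ge0$. Then $\|p\|_1\le\alpha$, and Markov's inequality with $k=\lfloor c\sqrt\tau\rfloor$ gives
\begin{equation}
\int_{|t|>\tau}dt\,|p(t)|\le C\alpha e^{-c\sqrt\tau}.\label{eq:tail}
\end{equation}
The kernel $p$ of $u$ is real, because $u$ is real and even. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\int|t|^k|p|\le C(\|u^{(k)}\|_2+\|u^{(k+1)}\|_2)$. So $p$ has size $C\sqrt w$.

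\emph{The formula.} Let $\bar G_j\coloneqq G_j-\langle G_j\rangle\id$ and $\omega_{k\ell}\coloneqq E_k-E_\ell$. Duhamel's formula $\partial_j\rho=-\int_0^1ds\,\rho^s\bar G_j\rho^{1-s}$ and the definition of $r_f$ give
\begin{equation}
\langle k|\partial_j\rho|\ell\rangle=-\frac{\rho_k+\rho_\ell}2\,\psi(\omega_{k\ell})\langle k|\bar G_j|\ell\rangle,\qquad\rho_\ell f(\rho_k/\rho_\ell)=\frac{\rho_k+\rho_\ell}2\,r_f(\omega_{k\ell}).\label{eq:duhamel}
\end{equation}
Substituting in~\eqref{eq:def},
\begin{equation}
I^f_{ij}=\sum_{k,\ell}\frac{\rho_k+\rho_\ell}2\,\varphi_f(\omega_{k\ell})\langle k|\bar G_i|\ell\rangle\langle\ell|\bar G_j|k\rangle=\tfrac12\langle\{\Phi_u(\bar G_i),\Phi_u(\bar G_j)\}\rangle,
\end{equation}
since $u^2=\varphi_f$ at every frequency that contributes. Because $u(0)=1$, the map $\Phi_u$ fixes $\id$ and preserves thermal expectations. This proves the first equality in~\eqref{eq:formula}. Next, $\Tr[\varrho\,\Theta(X)]=\Tr[\varrho X]$, because $\varrho$ commutes with $\Gamma$ and $\int dE\,h(\Gamma-E)^2=\id$. Inserting $A_j=(\Phi_u(G_j)\otimes\id-\id\otimes\Phi_u(G_j))/\sqrt2$ proves the second equality.

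\emph{Positivity and boundedness.} For real $v$ we have $\sum_{ij}v_iv_jF_{ij}=\Theta((\sum_jv_jA_j)^2)\ge0$, so $F(\sigma)\ge0$.

If $\Gamma\xi=x\xi$, then $A_j\xi=u(\Gamma-x)D_j\xi$, and $u(\Gamma-x)=u(\Gamma-E)-\int_E^xdy\,u'(\Gamma-y)$. Let $P_{>y}$ be the spectral projection of $\Gamma$ onto $(y,\infty)$. By linearity, every vector $\xi$ with spectral support in $[E,E+1]$ satisfies
\begin{equation}
A_j\xi=u(\Gamma-E)D_j\xi-\int_E^{E+1}dy\ u'(\Gamma-y)D_jP_{>y}\,\xi.
\end{equation}
By~\eqref{eq:ubounds} and $\|D_j\|\le\sqrt2$, such a vector has $\|A_j\xi\|^2\le C\kappa\|\xi\|^2$. For an arbitrary unit vector $\xi$ it follows that
\begin{equation}
\langle\xi|F_{jj}|\xi\rangle=\int dE\,\|A_jh(\Gamma-E)\xi\|^2\le C\kappa\int dE\,\|h(\Gamma-E)\xi\|^2=C\kappa.
\end{equation}
This proves~\eqref{eq:positive}.

\section{Proof of Lemma~\ref{lem:meas}}\label{app:meas}

\emph{Two more kernels.} The map $\Theta$ multiplies a matrix element of frequency $\omega$ by $\int dx\,h(x)h(x+\omega)$. Its kernel is the probability density $|\hat h(t)|^2/(2\pi)$, whose $k$th absolute moment is at most $\|h^{(k)}\|_2$. This kernel therefore has size one. Consequently $F_{ij}$ is an integral, over three time variables, of products of two time-evolved generators. The total absolute weight of the coefficients is at most $\alpha\coloneqq Cw\ge1$.

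Let $s(\omega)\coloneqq\chi_1(\omega/\Lambda)/(1+e^{\omega/2})$, with kernel $q$. Then $\|s\|_1\le4\Lambda$, and $\|s^{(k)}\|_1\le C^{k+1}k!^2$ for $k\ge1$. To see the latter, apply the Leibniz rule. The term with all derivatives on the cutoff contributes at most $\Lambda^{1-k}\|\chi_1^{(k)}\|_1$. In every other term, a derivative of order $l\ge1$ of the logistic factor appears, and Cauchy's estimate bounds it by $Cl!\,e^{-|\omega|/2}$. It follows that
\[|q(t)|\le C\min\{\Lambda,1/|t|\},\qquad|q(t)|\le C^{k+1}k!^2|t|^{-k}\quad(k\ge1).\]
Using the first bound for $|t|\le1$ and the second for $|t|>1$, we find that $q$ has size $\beta\coloneqq C\ln\Lambda\ge1$.

All transition frequencies of $\Gamma$ lie in $[-\Lambda,\Lambda]$, where $s(\omega)+s(-\omega)=1$ and $s(\omega)=e^{-\omega/2}s(-\omega)$. Hence every Hermitian $X$ satisfies
\begin{equation}
\Phi_s(X)+\Phi_s(X)^\dagger=X,\qquad\Phi_s(X)\sqrt\varrho\ \text{ is Hermitian}.\label{eq:S}
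\end{equation}

\emph{The Kraus operators.} Define
\begin{equation}
B_1\coloneqq\Phi_s(F_{ij}),\qquad B_k\coloneqq-\Phi_s\Big(\sum_{l=1}^{k-1}B_l^\dagger B_{k-l}\Big)\quad(k\ge2),\qquad K(x)\coloneqq\id+\sum_{k\ge1}x^kB_k.
\end{equation}
Each argument of $\Phi_s$ here is Hermitian. Expanding the recursion writes $B_k$ as a sum over the binary trees with $k$ leaves, of which there are at most $4^{k-1}$. Each tree contributes an integral, over fewer than $5k$ time variables, of products of $2k$ time-evolved generators, with weight at most $\beta^{2k-1}\alpha^k$. Set $\eta\coloneqq1/(8\beta^2\alpha)$. Then $\eta^kB_k$ has weight at most $2^{-k}/4$, and the series converges absolutely for $|x|\le\eta$.

By the first identity in~\eqref{eq:S}, the coefficient $B_k+B_k^\dagger+\sum_lB_l^\dagger B_{k-l}$ vanishes for $k\ge2$. Thus $K(x)^\dagger K(x)=\id+xF_{ij}$ for real $x$. By the second, $K(x)\sqrt\varrho$ is Hermitian, and so
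\begin{equation}
K(x)\varrho K(x)^\dagger=\sqrt\varrho\,K(x)^\dagger K(x)\sqrt\varrho=\varrho+x\sqrt\varrho\,F_{ij}\sqrt\varrho.
\end{equation}
The operators $K_\pm\coloneqq K(\pm\eta)/\sqrt2$ therefore satisfy~\eqref{eq:meas}.

\emph{Implementation.} Keep the orders $k\le k_0$ and restrict every time variable to $[-\tau,\tau]$. By~\eqref{eq:tail}, the error in $K(\pm\eta)$ is at most $2^{-k_0}+C\sum_kk2^{-k}e^{-c\sqrt\tau}$. This is at most $c\zeta$ for some $k_0=O(\ln(1/\zeta))$ and $\tau=O(\ln^2(1/\zeta))$. Rounding the time variables to a grid of spacing $c\zeta/(k_0^2\Lambda)$ adds an error of the same order and does not increase the weight.

We obtain a finite linear combination of unitaries of weight at most $5/4$. Each unitary uses $O(k_0)$ oracle calls and evolution time $O(k_0^2\tau)$. Add canceling multiples of $\pm\id$ to make the weight exactly two. Prepare the outcome qubit in a uniform superposition and, controlled on it, apply the linear-combination-of-unitaries circuit. The result block-encodes $\widetilde V/2$, where $\widetilde V$ is within $c\zeta$ of the isometry $\sum_b|b\rangle\otimes K_b$. One round of robust oblivious amplitude amplification~\cite{BCCKS,GSLW} uses this circuit or its inverse three times and gives the block $\frac32\widetilde V-\frac12\widetilde V\widetilde V^\dagger\widetilde V$. For small enough $c$, this implements the isometry to diamond-norm error $\zeta$. Measuring the outcome qubit completes the instrument.

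The coefficients are specified by at most $4^{k_0}$ trees and three one-variable tables. So the number of gates other than oracle calls is polynomial in $\Lambda$ and $1/\zeta$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{The instances.} Let $M\ge8$ be the largest power of two not exceeding $J-2$. Let $h_0,\dots,h_{M-1}\in\{\pm1\}^M$ be the rows of a Hadamard matrix, with $h_0=(1,\dots,1)$. Choose $\omega_\star\in[0,\Omega]$ with $\varphi_f(\omega_\star)=\kappa$.

The Hilbert space is $\mathbb C^S\otimes\mathbb C^d\otimes\mathbb C^2\otimes\mathbb C^2$, where $S$ and $d$ are powers of two chosen below. Write $X,Z$ and $X',Z'$ for the Pauli operators on the last two factors. An instance assigns to each index $r\in\{1,\dots,S\}$ a key $y_r\in\{1,\dots,d\}$ and a label $l_r\in\{0,\dots,M-1\}$. Put
\[\Pi_k\coloneqq\sum_{r:\,l_r=k}|r,y_r\rangle\!\langle r,y_r|,\qquad\Pi\coloneqq\sum_{k\ge1}\Pi_k.\]
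For a parameter $s\in[0,1]$, which is zero here and nonzero in Appendix~\ref{app:NG}, define
\begin{align}
G_j&\coloneqq\sum_{k\ge1}h_{kj}\Pi_kX+(\id-\Pi)\big(\sqrt{1-s^2}\,X'+s\,h_{1j}Z'\big)\qquad(j\le M),\\
G_{M+1}&\coloneqq\id-2(\Pi_0+\Pi),\qquad G_{M+2}\coloneqq Z.
\end{align}
Any remaining generators equal $\id$. All generators are Hermitian unitaries. Set $\theta_{M+1}=\ln d$, $\theta_{M+2}=\omega_\star/2$, and all other parameters to zero. The generators change the energy by $0$ or $\pm\omega_\star$, so $\Omega$ is a bandwidth. When $\kappa=1$ and $s=0$, one may take $\omega_\star=0$ and $G_{M+2}=\id$, and then all generators commute.

Let $\pi_k\coloneqq\langle\Pi_k\rangle$ and $\pi\coloneqq\langle\Pi\rangle$. For $k\ge1$, let $v_k\in\mathbb R^J$ be $h_k/\sqrt M$ padded with zeros. Orthogonality of the rows gives
\[\Phi_u\Big(\sum_j(v_k)_jG_j\Big)=\sqrt M\big(\sqrt\kappa\,\Pi_kX+s\,\delta_{k1}(\id-\Pi)Z'\big).\]
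The state $\rho$ is a product of a diagonal state on $\mathbb C^S\otimes\mathbb C^d$, a diagonal state on the first qubit, and the maximally mixed state on the second. So this operator has mean zero, and~\eqref{eq:formula} yields
\begin{equation}
I^fv_k=M\big(\kappa\pi_k+\delta_{k1}s^2(1-\pi)\big)v_k.\label{eq:eigen}
\end{equation}

Set $b\coloneqq\lambda/(4\kappa M)$ and $\gamma\coloneqq120\eps\le1$. Let $P_0$ give probability $b$ to each nonzero label. For $1\le k<M$, let $P_k$ instead give probability $(1+\gamma)b$ to label $k$, and $b$ to the other nonzero labels. In each case the remaining probability, which is at least $3/4$, goes to label $0$. Under hypothesis $P\in\{P_0,\dots,P_{M-1}\}$, draw all keys uniformly and all labels from $P$, independently.

\emph{Reduction to classical samples.} Suppose that the algorithm uses $N$ copies. We may assume that $N\le N_0\coloneqq\kappa J\ln(J/\delta)/(\lambda\eps^2)$. Choose the smallest powers of two with
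\[S\ge\max\Big\{\frac{N_0^2}\delta,\ \frac{2\ln(2M/\delta)}{(\eps b)^2}\Big\},\qquad d\ge\max\Big\{\frac{N_0}\delta,\ \frac2{\eps b},\ \frac{4Q^2}{\delta^2}\Big\}.\]
Then $\ln S$ and $\ln d$ are $O(m)$. We make three observations.

First, the basis states $|r,y\rangle$ with $y\ne y_r$ have total thermal probability at most $1/d$. Together with Hoeffding's inequality for the label frequencies, this shows that
\begin{equation}
|\pi_k-P(k)|\le\eps b\quad\text{for all }k\ge1,\label{eq:typical}
\end{equation}
except with probability $\delta$.

Second, up to trace distance $N/d+N^2/S\le2\delta$, the copies consist of states $|r,y_r\rangle$ for $N$ distinct, uniformly random indices $r$, together with known qubit states.

Third, fix all labels, the sampled indices, and the keys of those indices. Modify the oracles by deleting all unsampled indices from the projectors $\Pi_k$. The true and modified oracles are block diagonal in the basis $|r,y\rangle$, and they differ only on the blocks $(r,y_r)$ with $r$ unsampled. This holds for evolutions of any duration. Purify the algorithm. In its modified run, the state before each call is independent of the unsampled keys, so its expected squared norm on those blocks is at most $1/d$. Replacing the calls one at a time, as in~\cite{BBBV}, shows that the expected distance between the final states of the two runs is at most $2Q/\sqrt d\le\delta$.

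The modified run can be simulated from $N$ independent samples of $P$. Hence, whenever a correct output together with~\eqref{eq:typical} determines the hypothesis, there is a classical test on $N$ samples with error probability at most $5\delta$ under each hypothesis.

\emph{The testing bound.} Take $s=0$. By~\eqref{eq:goal}, \eqref{eq:eigen}, and~\eqref{eq:typical},
\[|v_k^{\mathsf T}\hat Iv_k-M\kappa P(k)|\le2\eps\lambda+\eps\lambda/4<\gamma\lambda/8.\]
The two possible values of $M\kappa P(k)$ differ by $\gamma\lambda/4$, so the hypothesis is determined. For some $k\ge1$, the resulting test outputs $k$ with probability at most $5\delta/(M-1)$ under $P_0$. Under $P_k$ it does so with probability at least $1-5\delta$. Also,
\[D(P_k\|P_0)\le\chi^2(P_k\|P_0)=\gamma^2b+\gamma^2b^2/P_0(0)\le2\gamma^2b.\]
Data processing for relative entropy now gives
\begin{equation}
2N\gamma^2b\ge(1-5\delta)\ln\frac{M-1}{5\delta}-\ln2\ge c\ln\frac J\delta.\label{eq:testing}
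\end{equation}
Substituting $b$ and $\gamma$, and using $M\ge2J/5$, proves the theorem.

\section{Proof of Theorem~\ref{thm:NG}}\label{app:NG}

\emph{Upper bound.} Define $u_0\coloneqq\chi_\Omega\sqrt{r_f}$ and $A_0\coloneqq\Phi_{u_0}(H\otimes\id-\id\otimes H)/\sqrt2$, and extend~\eqref{eq:F} to the indices $0,\dots,J$. By~\eqref{eq:harnack} and $r_f\le1$, the bounds~\eqref{eq:ubounds} hold for $u_0$, with $1$ and $2\Omega+2$ in place of $\kappa$ and $w$. The proofs of~\eqref{eq:positive} and Lemma~\ref{lem:meas} therefore apply to the enlarged matrix, with $w+\Omega+1$ in place of $w$. In particular, $F(\sigma)\ge0$, $[F(\sigma)]_{00}\le C$, and $\Tr F(\sigma)\le R=C\kappa J$. Since $u_0u=\psi$ on $[-\Omega,\Omega]$, Eq.~\eqref{eq:duhamel} gives $[F(\varrho)]_{0j}=-g_j$. No bandwidth assumption on $H$ is needed.

Run the estimator for the enlarged matrix, and set
\[\mathcal L_a(x)\coloneqq\begin{pmatrix}1\\x\end{pmatrix}^{\!\mathsf T}Y_a\begin{pmatrix}1\\x\end{pmatrix},\qquad\mathcal L(x)\coloneqq\E\mathcal L_a(x)=\mathcal L(0)-2g^{\mathsf T}x+x^{\mathsf T}I^fx.\]
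The function $\mathcal L(x)+\lambda\|x\|^2$ exceeds its minimum by exactly $\|x-x_\star\|_\Sigma^2$. Let $\bar x$ minimize $n^{-1}\sum_a\mathcal L_a(x)+\lambda\|x\|^2$. Comparing with $x=0$ shows that this minimum is at most $C$.

We use the standard stability argument for ridge regression~\cite[Chapter~13]{SSBD}. Because $0\le Y_a\le R\id$, the function $\sqrt{\mathcal L_a}$ is $\sqrt R$-Lipschitz and $\|\nabla\mathcal L_a\|\le2\sqrt{R\mathcal L_a}$. By strong convexity, deleting the term $\mathcal L_1$ moves the minimizer by at most $\sqrt{R\mathcal L_1(\bar x)}/(\lambda n)$. Replace $\mathcal L_1$ by an independent copy $\mathcal L'$, and call the new minimizer $\bar x'$. Applying the deletion bound to both problems gives
\[\sqrt{\mathcal L_1(\bar x')}\le\sqrt{\mathcal L_1(\bar x)}+\frac R{\lambda n}\Big(\sqrt{\mathcal L_1(\bar x)}+\sqrt{\mathcal L'(\bar x')}\Big).\]
The variables $\mathcal L_1(\bar x)$ and $\mathcal L'(\bar x')$ have the same distribution. For $n\ge R/\lambda$, Minkowski's inequality and exchangeability yield
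\[\E\mathcal L(\bar x)=\E\mathcal L_1(\bar x')\le\Big(1+\frac{2R}{\lambda n}\Big)^2\E\mathcal L_1(\bar x)\le\E\Big[\frac1n\sum_a\mathcal L_a(\bar x)\Big]+\frac{CR}{\lambda n}.\]
Add $\lambda\E\|\bar x\|^2$ to both sides, and compare the empirical objective at $\bar x$ with its value at $x_\star$. We obtain
\begin{equation}
\E\|\bar x-x_\star\|_\Sigma^2\le\frac{CR}{\lambda n}.\label{eq:ridge}
\end{equation}

The algorithm solves the same quadratic problem with the measured matrix in place of $\bar Y$. Suppose that the two matrices differ by at most $\zeta\le\lambda/2$ in norm. Subtracting the two linear systems, and using $\|\bar x\|\le C/\sqrt\lambda$, shows that the solutions differ by at most $C\zeta\lambda^{-3/2}$. In the norm $\|\cdot\|_\Sigma$ this is at most $C\zeta\lambda^{-3/2}\sqrt R$. By~\eqref{eq:noise}, a polynomial $T$ achieves $\zeta=c\eps\lambda^{3/2}/\sqrt R$ with probability at least $7/8$. By~\eqref{eq:ridge} and Markov's inequality, $n=O(R/(\lambda\eps^2))$ pairs thus give a candidate within $\eps/9$ of $x_\star$ with probability at least $3/4$.

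To raise the confidence, we select among candidates as in~\cite{HS}. Produce an odd number $k=O(\ln(1/\delta))$ of independent candidates. With probability at least $1-\delta/3$, more than half are within $\eps/9$ of $x_\star$; call these good. Run the estimator once more, with $O((R/\lambda)\ln(k/\delta))$ fresh pairs and a polynomial $T$. For each nonzero difference $v$ of two candidates, apply the scalar case of~\eqref{eq:freedman} to $v^{\mathsf T}(Y_a-I^f)v/\|v\|_\Sigma^2$, as in~\eqref{eq:sampling}. Together with~\eqref{eq:noise} at $x=\lambda/4$, this estimates all pairwise distances in $\|\cdot\|_\Sigma$ within a factor of two, with probability at least $1-\delta/3$.

Output the candidate whose median estimated distance to all candidates is smallest. For a good candidate this median is at most $4\eps/9$. So the output is within $8\eps/9$ of more than half of the candidates, one of which is good. It is therefore within $\eps$ of $x_\star$. The remaining $\delta/3$ covers the implementation error.

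\emph{Lower bound.} Use the instances of Appendix~\ref{app:lower} with $s=\sqrt{\lambda/M}$, $H=Z'$, and only the hypotheses $P_0$ and $P_1$. Equation~\eqref{eq:duhamel} gives $g=-\sqrt\lambda\,(1-\pi)v_1$. By~\eqref{eq:eigen},
\begin{equation}
z\coloneqq-\sqrt\lambda\,v_1^{\mathsf T}x_\star=\frac{1-\pi}{2-\pi+y},\qquad\frac1z=1+\frac{1+y}{1-\pi},\qquad y\coloneqq\frac{\pi_1}{4b}.
\end{equation}
Let $z_0$ and $z_1$ be the values of $z$ when $\pi_k=P_0(k)$ and $\pi_k=P_1(k)$, respectively. Then $1/z_0+\gamma/4\le1/z_1\le3$, so $z_0-z_1\ge\gamma/36>3\eps$.

On the event~\eqref{eq:typical}, each of $\pi$ and $y$ is within $\eps/4$ of its ideal value. The partial derivatives of $z$ in these variables are bounded by one, so $z$ is within $\eps/2$ of its ideal value. A correct output determines $z$ to within $\eps$, because $\|x\|_\Sigma\ge\sqrt\lambda\|x\|$. It therefore determines the hypothesis. The reduction of Appendix~\ref{app:lower} and the argument for~\eqref{eq:testing} give
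\[2N\gamma^2b\ge(1-5\delta)\ln\frac1{5\delta}-\ln2\ge c\ln\frac1\delta,\]
which is the claimed bound.

\end{document}
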